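# Minimal Local Inputs/Outputs, to Within One, for Size-Independent Gramian Bounds in Networks of Subexponential Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outputs each subsystem of a prescribed linear network needs if the observability Gramian, over a fixed horizon, is to stay bounded below as the network grows. The networks are assumed to have bounded subsystem dimensions and parameters, to be uniformly well-posed, and to have graphs of subexponential growth. The minimal number is proven to lie between $\rho$ and $\lfloor\rho\rfloor+1$, where $\rho$ is the largest density, per subsystem, of approximate eigenvectors confined to a set of subsystems. This determines the number whenever $\rho$ is not an integer. At every positive integer both values occur, and one output per subsystem can separate an exponentially small Gramian from a uniformly positive one. Moreover, any observable network of this kind allows each state to be reconstructed from a bounded neighbourhood in bounded time, once a single generic output is added to an arbitrarily small fixed fraction of its subsystems. This local reconstruction property can fail on expander graphs. Dual results hold for inputs and control energy.

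## I. Introduction

The number of sensors or actuators needed by a lumped linear system is classical: it is the maximum geometric multiplicity of the state transition matrix (STM) [1], [2]. A large network brings two further requirements. Each device should be attached to a single subsystem, and the estimation or control problem should remain well conditioned as the number of subsystems increases.

Zhou [3] studied the first requirement, using the network model of [4]. He related the total number of internal and external outputs of a subsystem to the maximum geometric multiplicity of its STM. His construction weakens the connections, and he left open the case in which the connections or their strengths are restricted. Other rank conditions for networks of dynamic subsystems are given in [5], [6].

Rank conditions do not address the second requirement. Pasqualetti, Zampieri and Bullo [7] showed that control energy can grow exponentially with the network size, and that bounded energy often requires a number of inputs proportional to that size. They obtained energy guarantees by partitioning the network and actuating every boundary state. Actuator placement under energy constraints is treated in [8], and [9] is a recent survey.

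Size-independent properties also enter distributed control as hypotheses. The near-optimality theorem of [10] needs uniform stabilizability and detectability on a graph of subexponential growth, and that paper gives sufficient conditions for them. Localized synthesis needs responses confined in space and time [11], [12]. To our knowledge, the number of channels per subsystem required for a size-independent Gramian bound has not been determined.

This paper determines that number to within one, with all subsystems and connections prescribed. For well-posed networks with bounded subsystem dimensions and subexponential growth, we prove the following.

1. Suppose that on every set of bounded diameter, the number of new outputs exceeds the number of hidden modes confined to the set by a fixed positive amount per subsystem. Then almost every choice of these outputs permits exact local reconstruction, with a radius and a horizon independent of the network size (Theorem 1).
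2. If the network is already observable, it is enough to add one output to each subsystem in an arbitrarily small fixed fraction (Theorem 2).
3. Under uniform parameter and well-posedness bounds, the minimal number of outputs per subsystem for a uniform Gramian bound lies between a density $\rho$ and $\lfloor\rho\rfloor+1$ (Theorems 3 and 4). The possible extra output cannot be removed (Theorem 5).

No symmetry, stability, weak coupling or genericity of the network is assumed. The designed outputs are general linear combinations of local variables, and may differ between subsystems. For comparison, a generic polynomial matrix in $M$ variables needs $M$ surplus rows to have a polynomial left inverse [13]. This suggests $d+1$ outputs per site for a shift-invariant design on a $d$-dimensional lattice. The surplus needed here does not depend on $d$.

Several tools are borrowed. The counting condition for plain observability is of Rado's type [14]. Ball growing comes from [15], and separating a network into clusters is in the spirit of [7]. Cutting eigenvectors along a thin shell is familiar from the spectral theory of amenable graphs [16], and the lower bound by $\rho$ is analogous to Landau's necessary sampling density [17]. The main new step combines ball growing *inside the support of a mode* with a dimension count that treats all complex frequencies at once.

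Section II formulates the problem. Section III treats local reconstruction, and Section IV the minimal number of channels. Section V concludes the paper. The longer proofs are in the appendix.

Norms are Euclidean or induced Euclidean norms. The symbols $\mathrm{col}\{\cdot\}$ and $\mathrm{diag}\{\cdot\}$ denote stacked and block diagonal matrices. "Almost every" refers to Lebesgue measure on real matrices.

## II. Problem Formulation and Some Preliminaries

A network $\Sigma$ has $N$ subsystems placed on the vertices of an undirected graph. Subsystem $i$ has a state $x_i$ and internal variables $v_i$, either of which may be absent. With $\xi_i=\mathrm{col}\{x_i,v_i\}\in\mathbb R^{n_i}$, its equations are

$$
E_i\xi_i(t+1)=\sum_jF_{ij}\xi_j(t),\qquad y_i(t)=\mathrm{col}\{H_i,C_i\}\,\xi_i(t).\tag{1}
$$

Here $E_i=\mathrm{diag}\{I,0\}$, and $F_{ij}=0$ for distinct nonadjacent $i,j$. The matrix $H_i$ describes outputs that are already installed, if any. The real $m_i\times n_i$ matrix $C_i$ is to be designed. Write $F=[F_{ij}]$, and let $E,H,C$ be the corresponding block diagonal matrices.

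Without internal variables, (1) is a block sparse system $x(t+1)=Ax(t)$. It also covers the model of [3], [4], for any real subsystem connection matrix $\Phi$. Indeed, after grouping states and internal inputs, that model has

$$
F=\begin{bmatrix}F_{xx}&F_{xv}\\F_{vx}&F_{vv}\end{bmatrix}
=\begin{bmatrix}A_{\rm TT}&A_{\rm TS}\\ \Phi A_{\rm ST}&\Phi A_{\rm SS}-I\end{bmatrix}.
$$

Let $B_r(i)$ be the ball of radius $r$ about $i$. Distances and diameters are measured in the graph of the network.

**Assumption 1.** Every $n_i$ is at most $n$, and the network is well-posed, that is, $F_{vv}$ is invertible. Without loss of generality, $H_i$ has at most $n$ rows and $m_i\le n+1$. ◇

**Assumption 2.** For all $i$ and $r$, $|B_r(i)|\le f(r)$, where $f$ is a fixed nondecreasing integer-valued function with $f(r)^{1/r}\to1$. ◇

**Assumption 3.** The norms of $F$, $H$ and $F_{vv}^{-1}$ are at most $b$. ◇

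Assumption 2 holds, for instance, for networks laid out in $\mathbb R^d$ with bounded density and bounded link length. Assumption 3 is used only in Section IV.

The observability Gramian $W_T$ is defined by $x(0)^\top W_Tx(0)=\sum_{t<T}\|y(t)\|^2$.

**Problem.** Given a family $\mathcal F$ of networks, find the least integer $m^*(\mathcal F)\ge0$ with the following property. There are $T$ and $c>0$ such that every member admits matrices $C_i$, with $m^*(\mathcal F)$ rows and $\|C_i\|\le1$, for which $W_T\ge cI$. ◇

To describe the answer, put

$$
P(\lambda)=\mathrm{col}\{\lambda E-F,\;H\},\qquad m(S)=\sum_{j\in S}m_j .
$$

The rows of $P(\lambda)$ that belong to subsystem $j$ involve only variables in $B_1(j)$. The *support* of $\xi$ is $\{j:\xi_j\ne0\}$. For a set $S$ of subsystems, let $P_S(\lambda)$ consist of all rows of $P(\lambda)$ and the columns belonging to $S$. Define

$$
h(S,\lambda)=\dim\ker P_S(\lambda),\qquad
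h_\varepsilon(S,\lambda)=\#\{\text{singular values of }P_S(\lambda)\text{ below }\varepsilon\}.
$$

Thus $h$ counts the modes at $\lambda$ that are confined to $S$ and hidden from $H$. The number $h_\varepsilon$ is the largest dimension of a space of vectors supported in $S$ whose nonzero elements satisfy $\|P(\lambda)\xi\|<\varepsilon\|\xi\|$.

By the PBH test, $\Sigma$ is observable exactly when $\ker P(\lambda)\cap\ker C=\{0\}$ for all $\lambda\in\mathbb C$; see [4]. This gives a version of Rado's condition, whose short proof is included in the appendix.

**Lemma 1.** A well-posed network is observable for some $C$ if and only if $h(S,\lambda)\le m(S)$ for all $S$ and $\lambda$. ◇

Subexponential growth is used through the next observation.

**Lemma 2.** Under Assumption 2, let $\gamma>0$ and let $r$ be an even integer with $(1+\gamma)^{r/2}>f(r)$. For every set $S$ and every $j\in S$, there is an even $l$ with $0\le l\le r-2$ such that

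$$
|S\cap(B_{l+2}(j)\setminus B_l(j))|<\gamma\,|S\cap B_l(j)|.
$$

*Proof.* Otherwise $|S\cap B_r(j)|\ge(1+\gamma)^{r/2}>f(r)$. ◇

We also need the Lovász local lemma [18].

**Lemma 3.** Consider finitely many events of probability at most $p$, each mutually independent of all but at most $\Delta$ of the others. If $ep(\Delta+1)\le1$, then with positive probability none of them occurs. ◇

## III. Hidden Modes, Growth and Local Observability

A sequence $\xi(0),\xi(1),\ldots$ is *silent on* a set $U$ if it satisfies (1) with $y_j(t)=0$ for all $j\in U$ and $t\ge0$. No equation is imposed outside $U$. We call $\Sigma$ *$R$-locally observable at $i$* if every sequence that is silent on $B_R(i)$ has $\xi_i(0)=0$. By time invariance, $\xi_i$ then vanishes at all times.

This property gives a finite reconstruction formula. Set $T=nf(R+1)$ and collect the values $\xi_j(t)$, for $j\in B_{R+1}(i)$ and $0\le t\le T$, in a vector $\zeta_i$. Let $\mathcal M_i$ map $\zeta_i$ to the residuals $E_j\xi_j(t+1)-\sum_lF_{jl}\xi_l(t)$ and the outputs $y_j(t)$, for $j\in B_R(i)$ and $0\le t<T$. Let $\Pi_i$ map $\zeta_i$ to $\xi_i(0)$.

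**Lemma 4.** If $\Sigma$ is $R$-locally observable at $i$, there is a real matrix $L_i$ such that

$$
\Pi_i=L_i\mathcal M_i.\tag{2}
$$

Along a trajectory of the network the residuals vanish. Hence (2) recovers $\xi_i(0)$ from $T$ output samples in $B_R(i)$, without any knowledge of the rest of the network.

The following theorem is the basis of all the positive results.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<\delta\le1$. Choose an even integer $r$, and define $R$ and $T$, so that

$$
(1+\delta/n)^{r/2}>f(r),\qquad R=(nf(r)+1)r+1,\qquad T=nf(R+1).\tag{3}
$$

Fix a subsystem $i$. Suppose that

$$
h(S,\lambda)\le m(S)-\delta|S|\tag{4}
$$

for every $\lambda\in\mathbb C$ and every $S\subseteq B_R(i)$ of diameter at most $2r$. Then, for almost every $C$, the network is $R$-locally observable at $i$. ◇

**Remark I.** Lemma 1 corresponds to $\delta=0$. Any positive slack therefore upgrades observability to local observability, and only sets of bounded diameter have to be tested. The radius and horizon depend on neither $N$ nor the entries of $F$ and $H$. For a fixed polynomial $f$, they can be taken polynomial in $n/\delta$. ◇

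If the installed outputs already make $\Sigma$ observable, then $h\equiv0$, and (4) holds with $m_j=\delta=1$. In fact, most subsystems need no new output.

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\Sigma$ be observable from its installed outputs. For each $\theta\in(0,1]$ there are a radius $R'=R'(n,f,\theta)$ and a set of at most $\theta N$ subsystems with the following property. For almost every choice of one new output at each of these subsystems, $\Sigma$ is $R'$-locally observable at every subsystem. The set depends only on the graph and on $n,f,\theta$. ◇

Measuring all variables on the boundaries of clusters would also localize the problem, but could require $n$ outputs at a subsystem. Theorem 2 never adds more than one.

Say that a family has *finite type* if all its blocks $E_i,F_{ij},H_i$ belong to one finite set of matrices. For such families the bounds are automatically uniform.

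**Corollary 1.** Consider a family of finite type with common $n$ and $f$. Suppose that all members satisfy the hypotheses of Theorem 1 at every subsystem with a common $\delta$, or all satisfy those of Theorem 2 with a common $\theta$. Then the $C_i$ can be taken from one finite catalogue of matrices of norm at most one, so that the $L_i$ in (2) are uniformly bounded and $W_T\ge cI$. Both $T$ and $c>0$ are common to the family. ◇

The proof justifies the following procedure, in which $R$ is the radius given by the relevant theorem.

**Algorithm for Selecting Local Outputs (finite type):**

- Colour the subsystems greedily, so that any two within distance $2R$ have different colours.
- For each colour and each required matrix size, draw one matrix uniformly from the unit ball. Assign these matrices by colour and size.
- Solve (2) at each subsystem.

The procedure succeeds with probability one, and every linear system in it has a size bounded independently of $N$.

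## IV. Minimal Local Input/Output Selection

When parameters range over a continuum, nearly hidden modes must also be counted. The next theorem gives a sufficient and a necessary condition of the same form.

**Theorem 3.** Let Assumptions 1–3 hold.

(a) Let $0<\delta\le1$ and $\varepsilon>0$, and take $r,T$ from (3). There is a constant $c>0$, depending only on $n,f,b,\delta,\varepsilon$ and $r$, with the following property. If

$$
h_\varepsilon(S,\lambda)\le m(S)-\delta|S|\tag{5}
$$

for every $\lambda\in\mathbb C$ and every $S$ of diameter at most $2r$, then there are matrices $C_i$ with $\|C_i\|\le1$ and $W_T\ge cI$.

(b) For every $T$ and $c>0$ there is an $\varepsilon=\varepsilon(b,T,c)>0$ with the following property. If $W_T\ge cI$ for some $C$ with $\|C\|\le1$, then $h_\varepsilon(S,\lambda)\le m(S)$ for all $S$ and $\lambda$. ◇

For a family $\mathcal F$, define the densities

$$
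\rho=\lim_{\varepsilon\downarrow0}\ \sup_{\Sigma\in\mathcal F,\;S\ne\emptyset,\;\lambda}\frac{h_\varepsilon(S,\lambda)}{|S|},
\qquad
\rho_0=\sup_{\Sigma\in\mathcal F,\;S\ne\emptyset,\;\lambda}\frac{h(S,\lambda)}{|S|}.
$$

The limit exists by monotonicity, and $\rho_0\le\rho\le n$. For disconnected subsystems without installed outputs, $\rho_0$ is the largest geometric multiplicity of a subsystem STM, which is the quantity in [3].

**Theorem 4.** If all members of $\mathcal F$ satisfy Assumptions 1–3 with common $n,f,b$, then

$$
\rho\le m^*(\mathcal F)\le\lfloor\rho\rfloor+1.\tag{6}
$$

In particular, $m^*(\mathcal F)=\lceil\rho\rceil$ unless $\rho$ is an integer. If $\mathcal F$ also has finite type, then (6) holds with $\rho_0$ in place of $\rho$.

*Proof.* Theorem 3(b) gives $\rho_0\le\rho\le m^*$. Let $m=\lfloor\rho\rfloor+1$. For small $\varepsilon$, the supremum in the definition of $\rho$ equals $m-\delta$ for some $\delta\in(0,1]$, so Theorem 3(a) applies with all $m_j=m$. For finite type, apply Corollary 1 with $m_j=\lfloor\rho_0\rfloor+1$ and $\delta=m_j-\rho_0$. ◇

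By Lemma 1, plain observability of all members requires exactly $\lceil\rho_0\rceil$ outputs per subsystem. We obtain the following consequence.

**Corollary 2.** For a family of finite type satisfying Assumptions 1–3 with common $n,f,b$, a size-independent Gramian bound costs at most one more output per subsystem than plain observability. It costs none if $\rho_0$ is not an integer. ◇

**Example I.** Consider $x(t+1)=Ax(t)$ with one scalar state at each site of a $d$-dimensional discrete torus. Let the diagonal coefficients be bounded, and let the couplings be between nearest neighbours, with moduli bounded above and away from zero. Group the sites into cubes of side $a$, so that $n=a^d$.

Take $\delta=1$. If all sides of the torus are long enough, a set $S$ of diameter at most $2r$ lies in a slab of bounded width that is preceded by two lattice hyperplanes outside $S$. The equation at a site determines the next state across the slab from states on the two preceding hyperplanes. Hence vectors supported in $S$ satisfy $\|P(\lambda)x\|\ge\varepsilon\|x\|$, with a uniform $\varepsilon\in(0,1]$, for $|\lambda|\le\|A\|+1$. For larger $|\lambda|$ this is immediate.

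By Theorem 3(a), one output per cube gives a size-independent Gramian bound, for any fixed $a$ and $d$. By contrast, an isolated $a\times a$ square with equal couplings and zero diagonal has an eigenvalue of multiplicity $a$. ◇

Disconnected copies of one subsystem attain the lower bound in (6). The next theorem shows that the upper bound is attained at integer $\rho$ as well, and that bounded degree cannot replace Assumption 2 in Theorems 1 and 2.

**Theorem 5.**

(a) For each integer $k\ge1$ there is a finite-type family of chains with $N=2K+1$ subsystems, $K=1,2,\ldots$, which satisfies Assumptions 1–3, has no installed outputs, and has $\rho=\rho_0=k$. Every member can be made observable with $k$ outputs per subsystem. However, every choice of $k$ outputs per subsystem with $\|C_i\|\le1$ gives

$$
\lambda_{\min}(W_T)\le\tfrac43\,4^{-(K-1)}\quad\text{for all }T.
$$

Consequently $m^*=k+1$.

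(b) For each $n\ge3$ there is a finite-type family of bounded degree, with $n$ states per subsystem and no internal variables or installed outputs, that has the following properties. Every member can be made observable with one output per subsystem. For every $R$, there is a member that no choice of $n-1$ outputs per subsystem makes $R$-locally observable at all subsystems. ◇

**Remark II (inputs).** Consider $E_i\xi_i(t+1)=\sum_jF_{ij}\xi_j(t)+G_iu_i(t)$. The model of [3] has this form when its internal outputs are taken as the internal variables. Eliminating these variables shows that the controllability Gramian equals the observability Gramian of the network $(E,F^\top)$ with output matrices $G_i^\top$. This network has the same graph, so all the above results apply to inputs.

In particular, $W_T\ge cI$ means that every unit state can be reached from the origin in $T$ steps with energy at most $1/c$. Identity (2) means that any state supported at subsystem $i$ can be reached in $T$ steps using only the inputs in $B_R(i)$. ◇

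## V. Concluding Remarks

Under Assumptions 1–3, the density of nearly hidden modes determines, to within one, how many local channels are needed for a size-independent Gramian bound. This gives a quantitative answer to the question in [3] for completely prescribed connections.

Three matters remain open. When $\rho$ is an integer, we give no general test for deciding which of the two values applies to a given family. Theorem 5(b) concerns exact local reconstruction, and we do not know whether (6) holds on all graphs of bounded degree. Finally, $R$ and $T$ are explicit but large, and the constant $c$ in Theorem 3(a) comes from compactness. Sharp estimates of these constants would be useful for design.

## Appendix: Proofs of the Technical Results

Let $\mathcal C$ be the space of *complex* block diagonal matrices $C$ of the prescribed sizes. We use three standard facts about constructible sets over $\mathbb C$.

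- Their images under projections are constructible.
- If all nonempty fibres of a projection have dimension at most $e$, then the source has dimension at most that of the image plus $e$. The same holds with "at least" in both places.
- A constructible subset of $\mathcal C$ of dimension less than $\dim\mathcal C$ lies in the zero set of a nonzero polynomial. Its real points therefore have measure zero.

**Proof of Lemma 1.** If $h(S,\lambda)>m(S)$, then every $C$ annihilates some nonzero hidden mode supported in $S$.

Conversely, by well-posedness only finitely many $\lambda$ have $\ker P(\lambda)\ne\{0\}$. Fix one of them and a nonempty set $S$. Consider the pairs formed by a line in $\ker P(\lambda)$ with support exactly $S$ and a matrix $C\in\mathcal C$ annihilating it. Each line imposes $m(S)$ independent linear conditions on $C$. The pairs thus form a set of dimension at most $h(S,\lambda)-1+\dim\mathcal C-m(S)<\dim\mathcal C$. Almost every real $C$ avoids the projections of these finitely many sets. ◇

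**Proof of Lemma 4.** Let $V_\tau$ be the space of initial values, on $B_{R+1}(i)$, of sequences that satisfy the conditions of silence on $B_R(i)$ for $0\le t<\tau$. Then $V_{\tau+1}\subseteq V_\tau$, and $V_{\tau+1}$ consists of the vectors from which one silent step can lead into $V_\tau$. The chain is therefore constant as soon as two consecutive terms agree.

Since $\dim V_0\le T$, we have $V_T=V_{T+1}$. Every element of $V_T$ thus starts an infinite silent sequence, and so vanishes at $i$. Hence $\ker\mathcal M_i\subseteq\ker\Pi_i$, which gives (2). ◇

**Proof of Theorem 1.** Like the preceding proof, this one does not use well-posedness.

For Steps 1–3, fix $j\in B_{R-r}(i)$ and write $B_l=B_l(j)$. For $S\subseteq B_r$, let $X_S(\lambda)$ be the space of vectors supported in $S$ that are annihilated by the rows of $P(\lambda)$ belonging to $B_{r-1}$.

*Step 1: removing a neighbourhood of $j$ from a support.* We claim that for each $S\subseteq B_r$ containing $j$, there is a set $S'\subseteq S\setminus\{j\}$ such that

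$$
\dim X_{S'}(\lambda)-m(S')\ \ge\ \dim X_S(\lambda)-m(S)+1\qquad\text{for all }\lambda.\tag{a.1}
$$

Take $l$ from Lemma 2 with $\gamma=\delta/n$. Put $U=S\cap B_l$ and $S'=S\setminus U$. The elements of $X_S(\lambda)$ that vanish on the shell $B_{l+2}\setminus B_l$ form a subspace of codimension less than $\delta|U|$.

Such an element splits as $\xi^{\rm in}+\xi^{\rm out}$, with supports in $U$ and in $S\setminus B_{l+2}$. The vector $P(\lambda)\xi^{\rm in}$ can be nonzero only in rows belonging to $B_{l+1}$, and $P(\lambda)\xi^{\rm out}$ vanishes in those rows. As $B_{l+1}\subseteq B_{r-1}$, it follows that $P(\lambda)\xi^{\rm in}=0$ and $\xi^{\rm out}\in X_{S'}(\lambda)$. Applying (4) to $U$ gives

$$
\dim X_S(\lambda)<\delta|U|+h(U,\lambda)+\dim X_{S'}(\lambda)\le m(U)+\dim X_{S'}(\lambda).
$$

The two outer expressions are integers, so (a.1) follows.

*Step 2: all frequencies at once.* We show that, for almost every real $C$,

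$$
\lambda\in\mathbb C,\quad \xi\in X_{B_r}(\lambda),\quad C\xi=0\quad\Longrightarrow\quad\xi_j=0.\tag{a.2}
$$

Fix $S\subseteq B_r$ containing $j$. The dimension of $X_S(\lambda)$ is constant outside a finite set. Partition $\mathbb C$ into the points of that set and its complement. Let $\Lambda$ be one part, and let $s$ be the value of $\dim X_S(\lambda)$ on it. Consider the constructible set

$$
\mathcal I=\{(\lambda,\xi,C):\ \lambda\in\Lambda,\ \xi\in X_S(\lambda),\ \operatorname{supp}\xi=S,\ C\in\mathcal C,\ C\xi=0\}.
$$

A vector with support $S$ imposes $m(S)$ independent conditions on $C$. Therefore

$$
\dim\mathcal I\le1+s+\dim\mathcal C-m(S).\tag{a.3}
$$

Now take $(\lambda,\xi,C)\in\mathcal I$. The space $X_S(\lambda)\cap\ker C$ contains both $\xi$ and $X_{S'}(\lambda)\cap\ker C$. The latter does not contain $\xi$, because $\xi_j\neq0$. By (a.1),

$$
\dim\bigl(X_S(\lambda)\cap\ker C\bigr)\ge1+\dim X_{S'}(\lambda)-m(S')\ge2+s-m(S).
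$$

The vectors with support exactly $S$ form a nonempty Zariski open subset of this space. Thus every nonempty fibre of the projection $\mathcal I\to\mathcal C$ has dimension at least $2+s-m(S)$. By (a.3), the image has dimension at most $\dim\mathcal C-1$.

There are finitely many choices of $j$, $S$ and $\Lambda$. Hence almost every real $C$ satisfies (a.2) for all $j\in B_{R-r}(i)$. Fix such a $C$.

*Step 3: a local recurrence.* Put $D=nf(r)$. The conditions $\xi\in X_{B_r}(\lambda)$ and $C\xi=0$ take the form $M(\lambda)\xi=0$, where $M$ has at most $D$ columns and entries of degree at most one.

Let $Q$ be the matrix selecting $\xi_j$. By (a.2), appending $Q$ to $M(\lambda)$ does not increase the rank for any $\lambda$. The rows of $Q$ therefore lie in the row space of $M$ over $\mathbb C(\lambda)$. Let $g_j$ be a nonzero minor of $M$ of maximal order. Then $\deg g_j\le D$, and Cramer's rule gives a polynomial matrix $Y$ with $g_j(\lambda)Q=Y(\lambda)M(\lambda)$.

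Let $\sigma$ be the forward time shift. It follows that every sequence silent on $B_r(j)$ satisfies $g_j(\sigma)\xi_j=0$.

*Step 4: from modes to sequences.* Let $\xi$ be silent on $B_R(i)$, and note that $R-r=Dr+1$. By Step 3, for $j\in B_{Dr+1}(i)$ there is a finite decomposition

$$
\xi_j=\sum_{\mu\in\mathbb C}\xi_j^\mu,\qquad(\sigma-\mu)^D\xi_j^\mu=0 .
$$

The kernels of $(\sigma-\mu)^D$ for distinct $\mu$, including $\mu=0$, are shift invariant and linearly independent. The equations on $B_{Dr}(i)$ involve only variables in $B_{Dr+1}(i)$. Hence each $\xi^\mu$ is silent on $B_{Dr}(i)$.

We show by downward induction on $a=D,\ldots,0$ that $(\sigma-\mu)^a\xi^\mu$ vanishes on $B_{ar}(i)$. This is true for $a=D$. Suppose that it is true for some $a\ge1$, and put $\chi=(\sigma-\mu)^{a-1}\xi^\mu$.

The sequence $\chi$ is silent on $B_{ar}(i)$, and $\chi_j(t+1)=\mu\chi_j(t)$ there. As $E$ is block diagonal, all rows of $P(\mu)\chi(t)$ and $C\chi(t)$ belonging to $B_{ar}(i)$ vanish. For $j\in B_{(a-1)r}(i)$, apply (a.2) to the restriction of $\chi(t)$ to $B_r(j)$. This gives $\chi_j(t)=0$ and completes the induction.

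The case $a=0$ gives $\xi_i^\mu=0$ for every $\mu$. Thus $\xi_i=0$. ◇

**Proof of Theorem 2.** Take $R$ from Theorem 1 with $\delta=1$. Put $\gamma=\theta/f(R)$, and choose an even $r'$ with $(1+\gamma)^{r'/2}>f(r')$.

Start with the set $S$ of all subsystems. Choose $j\in S$ and take $l\le r'-2$ from Lemma 2. Declare $S\cap B_l(j)$ a cluster, and put $S\cap(B_{l+2}(j)\setminus B_l(j))$ into a set $Z$. Remove both from $S$, and repeat until $S$ is empty. Then $|Z|\le\gamma N$, each cluster has diameter at most $2r'-4$, and distinct clusters are at distance at least three.

Give one new output to every subsystem within distance $R$ of $Z$. There are at most $f(R)|Z|\le\theta N$ of them. Since $h\equiv0$, Theorem 1 shows that, for almost every choice, $\Sigma$ is $R$-locally observable at every member of $Z$.

Put $R'=2r'+R$. Let $i$ belong to a cluster $U$, and let $\xi$ be silent on $B_{R'}(i)$. Every subsystem $z$ at distance one or two from $U$ belongs to $Z$, and $B_R(z)\subseteq B_{R'}(i)$. Thus $\xi_z$ vanishes identically.

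Replace $\xi$ by zero outside $U$. The equations of subsystems within distance one of $U$ are unaffected, and all other equations involve only zeros. The result is a trajectory of the whole network with $H\xi=0$. It vanishes by observability, so $\xi_i(0)=0$. ◇

**Proof of Corollary 1.** Write $R$ for the relevant radius. The greedy colouring uses at most $f(2R)$ colours, and the members of each ball $B_R(i)$ have distinct colours.

Regard the entries of the catalogue as variables. Over the whole family, $(\mathcal M_i,\Pi_i)$ takes only finitely many forms as a function of these variables. In each form the matrices $C_j$, $j\in B_R(i)$, are independent variables. By Theorem 1 or 2 and Lemma 4, equation (2) is solvable for almost every catalogue.

Choose a catalogue of matrices of norm at most one that is good for all forms. Fix one solution for each form, and let $\Gamma$ bound their norms. Along any trajectory,

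$$
\|\xi_i(0)\|^2\le\Gamma^2\sum_{j\in B_R(i)}\sum_{t<T}\|y_j(t)\|^2.
$$

Summation over $i$ gives $W_T\ge(\Gamma^2f(R))^{-1}I$. ◇

**Proof of Theorem 3.** Put $J=\mathrm{col}\{I,-F_{vv}^{-1}F_{vx}\}$ and $A=[F_{xx}\ \ F_{xv}]J$. Trajectories have the form $\xi(t)=JA^tx(0)$, and $\|J\|,\|A\|$ are bounded in terms of $b$.

*(a)* There is a constant $\kappa=\kappa(b,T)$ such that $\sum_{t=0}^T\|\xi(t)\|^2\le\kappa^2\|\xi(0)\|^2$ along every trajectory. Set

$$
\eta=\frac1{2\kappa\sqrt{f(R+1)}},\qquad p=\frac1{e\,f(2R)}.
$$

By the *pattern* at $i$ we mean the network induced on $B_{R+1}(i)$, together with its root $i$ and its numbers $m_j$. Consider the patterns of all networks satisfying the hypotheses. After relabelling, they involve finitely many graphs and block sizes, and their blocks have norm at most $b$. Their closure $\mathcal K$ is therefore compact.

Every $\Omega\in\mathcal K$ is itself a network with growth bounded by $f$, although it need not be well-posed. We check that it satisfies (4) at its root. Let $S$ have diameter at most $2r$ in $\Omega$ and lie within distance $R$ of the root. Let $\Omega_\nu\to\Omega$ be actual patterns with the same graph and block sizes.

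The set $S$ also has diameter at most $2r$ in the network from which $\Omega_\nu$ is taken. Every row of that network involving $S$ belongs to the pattern. Hence (5) holds for $S$ in $\Omega_\nu$. For fixed $\lambda$ and large $\nu$, continuity of singular values shows that $h(S,\lambda)$ for $\Omega$ is at most $h_\varepsilon(S,\lambda)$ for $\Omega_\nu$. This proves (4).

Theorem 1 and Lemma 4, whose proofs do not use well-posedness, now show that (2) is solvable at the root of $\Omega$ for almost every $C$.

Draw the $C_j$ independently and uniformly from their unit balls. Let $\pi_\Gamma(\Omega)$ be the probability that some real matrix $L$ satisfies

$$
\|L\|<\Gamma,\qquad\|\Pi-L\,\mathcal M(\Omega,C)\|<\eta,\tag{a.4}
$$

where $\Pi$ and $\mathcal M$ are the matrices of Lemma 4 at the root. Solvability of (a.4) is an open condition on $(\Omega,C)$. By Fatou's lemma, $\pi_\Gamma$ is lower semicontinuous. For every $\Omega$, it increases to one as $\Gamma\to\infty$. The increasing open sets $\{\pi_\Gamma>1-p\}$ thus cover $\mathcal K$, and by compactness one of them equals $\mathcal K$. Fix the corresponding $\Gamma$.

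Return to the full network. At each $i$, the event that (a.4) has no solution has probability less than $p$. It depends only on the $C_j$ with $j\in B_R(i)$, so it is mutually independent of the events at distance greater than $2R$. Lemma 3, with $\Delta=f(2R)-1$, gives a choice of $C$ for which (a.4) is solvable at every subsystem.

For this choice, every trajectory satisfies

$$
\|\xi_i(0)\|\le\Gamma\Bigl(\sum_{j\in B_R(i)}\sum_{t<T}\|y_j(t)\|^2\Bigr)^{1/2}+\eta\|\zeta_i\|.
$$

Take the Euclidean norm over $i$. Each subsystem belongs to at most $f(R+1)$ of the balls involved, so

$$
\|\xi(0)\|\le\Gamma\sqrt{f(R+1)}\,\bigl(x(0)^\top W_Tx(0)\bigr)^{1/2}+\tfrac12\|\xi(0)\|.
$$

Since $\|x(0)\|\le\|\xi(0)\|$, the assertion holds with $c=1/(4\Gamma^2f(R+1))$.

*(b)* Suppose that $h_\varepsilon(S,\lambda)>m(S)$. Then there is a complex unit vector $\xi=\mathrm{col}\{x,v\}$ with $C\xi=0$ and $\|P(\lambda)\xi\|<\varepsilon$. With constants depending only on $b$,

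$$
\xi=Jx+O(\varepsilon),\qquad Ax=\lambda x+O(\varepsilon),\qquad \mathrm{col}\{H,C\}Jx=O(\varepsilon).
$$

For small $\varepsilon$, the first relation bounds $\|x\|$ from below, and the second then bounds $|\lambda|$ from above. Consequently $A^tx=\lambda^tx+O(\varepsilon)$ for $t<T$, and $x^*W_Tx=O(\varepsilon^2)$, with constants depending only on $b$ and $T$. This contradicts $W_T\ge cI$ when $\varepsilon$ is small in terms of $b,T,c$. ◇

**Proof of Theorem 5(a).** The chain alternates between plants $0,\ldots,K$ and junctions $1,\ldots,K$. Plant $j$ has states $p_j,\bar p_j,q_j,\bar q_j\in\mathbb R^k$, except that $p_0$ and $q_K$ are omitted and read as zero. At each step $p_j,\bar p_j$ are multiplied by $1/2$, and $q_j,\bar q_j$ by $-1/2$. Junction $j$ has no state. Its internal variables are

$$
u_j=p_j+2q_j,\qquad w_j=2p_{j-1}+q_{j-1}.
$$

This family has finite type and satisfies Assumptions 1–3.

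*The density.* The modes $\bar p_j$ of one plant give $\rho_0\ge k$. If $\operatorname{Re}\lambda\ge0$, then $q$ and $\bar q$ are bounded by a constant times $\|P(\lambda)\xi\|$. Impose $\bar p=0$ and $u=0$, which amounts to $k$ conditions per subsystem. The junction equations then bound $p$ and $w$ in the same way, with constants independent of $K$. If $\operatorname{Re}\lambda\le0$, impose $\bar q=0$ and $w=0$ instead.

Hence $h_\varepsilon(S,\lambda)\le k|S|$ for a fixed $\varepsilon>0$, and $\rho=\rho_0=k$. By Lemma 1, $k$ outputs per subsystem can make every member observable.

*The Gramian.* Take any $k$ outputs per subsystem with $\|C_i\|\le1$. We may assume that the network is observable. Then the coefficients of $\bar p_j$ and $\bar q_j$ in the output of plant $j$ are invertible.

Write the output of junction $j$ as $\alpha_ju_j+\beta_jw_j$, where $\|\alpha_j\|,\|\beta_j\|\le1$. Given $p$, set $q=\bar q=0$ and choose $\bar p$ to cancel all plant outputs. The junction outputs at time $t$ are then $2^{-t}Up$. Starting from $q$ in the same way gives $(-2)^{-t}Vq$. Here

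$$
(Up)_j=\alpha_jp_j+2\beta_jp_{j-1},\qquad(Vq)_j=\beta_jq_{j-1}+2\alpha_jq_j .
$$

By observability these square block bidiagonal matrices are invertible, and so are all $\alpha_j,\beta_j$. Moreover,

$$
\lambda_{\min}(W_T)\le\tfrac43\min\{\|U^{-1}\|^{-2},\|V^{-1}\|^{-2}\}.
$$

Up to sign, the block of $U^{-1}$ from junction $1$ to $p_K$, and the block of $V^{-1}$ from junction $K$ to $q_0$, are

$$
2^{K-1}\alpha_K^{-1}\beta_K\cdots\alpha_2^{-1}\beta_2\,\alpha_1^{-1},\qquad
2^{K-1}\beta_1^{-1}\alpha_1\cdots\beta_{K-1}^{-1}\alpha_{K-1}\,\beta_K^{-1}.
$$

The product of their determinants has modulus

$$
\frac{4^{k(K-1)}}{|\det\alpha_K\,\det\beta_1|}\ge4^{k(K-1)}.
$$

One of these $k\times k$ blocks therefore has norm at least $2^{K-1}$. This proves the bound, and Theorem 4 gives $m^*=k+1$. ◇

**Proof of Theorem 5(b).** *Construction.* Choose $q\ge256n^4$ such that $q-1$ is a prime congruent to $1$ modulo $4$. By [19], there are $q$-regular graphs of even order $N$ and arbitrarily large girth whose adjacency eigenvalues, apart from the simple eigenvalue $q$, have modulus at most $2\sqrt q$.

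Let $X,Y$ be vertex sets of size at least $N/(2n)$. By the expander mixing lemma [18], the number of adjacent ordered pairs in $X\times Y$ is at least

$$
\frac{q|X||Y|}{N}-2\sqrt{q|X||Y|}\ \ge\ \frac{qN}{4n^2}-2\sqrt q\,N\ \ge\ \frac{qN}{8n^2}.
$$

These pairs use at least $qN/(16n^2)$ distinct edges.

Index the scalar states by $(j,a)$, with $1\le a\le n$. For each edge $\{j,l\}$, choose independently and uniformly one of the $2n^2$ matrix entries that couple $j$ and $l$, and set it to one. Call the resulting matrix $Z$.

For given $X,Y,a,a'$, the probability that $Z$ vanishes on the rows $X\times\{a\}$ and columns $Y\times\{a'\}$ is at most $\exp(-qN/(32n^4))\le e^{-8N}$. There are at most $n^24^N<e^{8N}$ choices, so we can fix a $Z$ for which none of these submatrices vanishes. Put

$$
A=I_N\otimes\mathrm{diag}\{3q,6q,\ldots,3nq\}+Z.
$$

By the pigeonhole principle,

$$
A\text{ has no zero submatrix with }N/2\text{ rows and }N/2\text{ columns.}\tag{a.5}
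$$

*Observability.* The row and column sums of $Z$ are at most $q$, so $\|Z\|\le q$. For each $\lambda$, there is an index $a$ such that $|\lambda-3qa'|>q$ for all $a'\ne a$. No eigenvector for $\lambda$ can vanish in coordinate $a$ of every subsystem. Thus $h(S,\lambda)\le|S|$, and by Lemma 1 one output per subsystem suffices.

*Failure of local observability.* Let each $C_j$ have $n-1$ rows. In a variant of peeling decoding [20], mark scalar variables one at a time for as long as either of these rules applies.

1. If a row of $A$ involves exactly one unmarked variable, mark it.
2. If an unmarked variable of subsystem $j$ is zero in every vector of $\ker C_j$ that vanishes at the marked variables, mark it.

Rule 2 lowers the rank of the unmarked columns of $C_j$, so it is used at most $(n-1)N$ times. Suppose that only $N/2$ variables were unmarked at some stage. Then Rule 1 would have been used at least $N/2$ times, on distinct rows that now involve only marked variables. This contradicts (a.5). The process therefore stops with an unmarked variable in some subsystem $i$.

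Choose the girth greater than $2R+3$. Form a bipartite graph by joining each row of $A$ belonging to $B_R(i)$ to the subsystems whose variables it involves. A row involves at most one variable of each subsystem. This bipartite graph is a forest, because contracting the edges between subsystems and their own rows gives a subgraph of the tree induced on $B_{R+1}(i)$.

Root the component of $i$ at $i$. Since Rule 2 no longer applies, there is a nonzero $x_i\in\ker C_i$ supported on unmarked variables. Proceed away from the root as follows.

If the parent of a row contributes a nonzero term to it, that term comes from an unmarked variable. Since Rule 1 no longer applies, the row has a second unmarked variable, which belongs to a child subsystem $l$. Since Rule 2 no longer applies, we can choose $x_l\in\ker C_l$, supported on unmarked variables, to cancel the term. Set the other children to zero. If the parent contributes zero, set all children to zero. Set all remaining subsystems to zero as well.

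We obtain $(Ax)_j=0$ and $C_jx_j=0$ for all $j\in B_R(i)$, with $x_i\ne0$. The sequence $x,0,0,\ldots$ is silent on $B_R(i)$, so the network is not $R$-locally observable at $i$. ◇
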